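# Trial and Appeal: Marginal Treatment Effects without Monotonicity when Two Benches Are Comparable

Claude

*Autonomous unpublished manuscript*

**Abstract:** An appealed case receives two rulings. I show that restrictions linking the two benches can replace monotonicity in judge designs. I maintain that both judges are randomly assigned, that their effects on the probability of affirmance are additive, that the appellate judge satisfies exclusion, and that the marginal treatment effect (MTE) is a bounded function of the case's latent type. This type may have any dimension and may drive appeals. If two first-stage determinants have a product of constant sign, a new instrumental variable estimand is a convex average of the MTE. That condition is also necessary for convexity under every pattern of selection into appeals. If the two first stages have comparable strength, up to an unknown constant and an unknown monotone link, the spectrum of an operator that generalizes the MTE curve is identified. If judges' responses are also rich, the entire distribution of the MTE among each trial judge's marginal appellants is point identified.

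## 1 Introduction

Judge designs deliver marginal treatment effects when all judges rank defendants in the same way (Imbens and Angrist, 1994; Vytlacil, 2002; Heckman and Vytlacil, 2005). There is substantial evidence against this monotonicity condition (Chan, Gentzkow and Yu, 2022; Frandsen, Lefgren and Leslie, 2023; Sigstad, 2026). When it fails, the local instrumental variable (LIV) estimand can be negative everywhere although punishment raises recidivism for every type of defendant.

Possebom (2021) points out that appeals turn the trial ruling into a misclassified measure of punishment. He signs the MTE when the first stages of the trial and final rulings have the same sign, and bounds it when their ratio is bounded by a known constant. Both results require monotonicity of the final ruling, as does the benchmark that he estimates from correctly classified data. His court records, however, contain both rulings and the names of the judges behind each.

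In this paper, I use such records to dispense with monotonicity. The trial judge changes which cases reach the appellate court, and the appellate judge changes which of them are punished. The interaction of the two instruments therefore weights each type of case by a product of two first stages. If the benches are identical, this product is a square, so defiers receive positive weight just as compliers do. The difficulty is that benches differ, and the researcher does not know which comparison of appellate judges corresponds to which comparison of trial judges.

I address it by forming the matrix $C$ of interaction first stages and the matrix $N$ of interaction reduced forms. The eigenvalues of the *matrix Wald ratio* $C^{-1}N$ do not depend on that correspondence. Under the maintained conditions listed in the abstract, I obtain three results. The first two use matrix analogues of Possebom's restrictions.

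First, under a same-sign condition on two determinants, the average eigenvalue is a convex average of the MTE. No weaker condition makes this true for every pattern of selection into appeals (Theorem 1).

Second, suppose that the ratio between the strengths of the two first stages is bounded over all weightings of cases. Then the spectrum of an MTE operator is identified, even with a continuum of judges. The bound need not be known, and it need hold only after an unknown monotone transformation (Theorem 2).

Third, under an additional richness condition, I identify the distribution of the MTE among each trial judge's marginal appellants, through an explicit formula for all its moments (Theorem 3). The assumptions cover threshold crossing with comparable benches. They also cover judges who put different unknown weights on an unknown number of unobserved case attributes.

The paper belongs to the literature that relaxes monotonicity. De Chaisemartin (2017), Frandsen, Lefgren and Leslie (2023) and Sigstad (2024) recover particular averages under weaker restrictions on defiers. Gautier and Hoderlein (2015) and Lee and Salanié (2018) allow multidimensional heterogeneity when the form of the selection rule is known. Norris (2019) and Sigstad (2026) use several decisions on one case to measure disagreement among judges. I use the second decision to identify effects, without specifying either bench's selection rule. My assumptions are not nested with theirs.

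The paper also draws on the measurement error literature. With finitely many types and full rank, diagonalizing a ratio of moment matrices is a classical idea (Anderson, 1954; Hu, 2008). Mazaheri, Squires and Uhler (2025) recover finite mixtures of treatment effects from their moments. Deaner (2023), building on Hu and Schennach (2008), studies the distribution of conditional effects using three conditionally independent proxies, two of them complete. Theorems 1 and 2 need no completeness. None of my results requires the outcome to distinguish types, or to be independent of the trial judge given type and treatment.

Section 2 sets out the model and Section 3 the identification results. Sections 4 and 5 cover estimation and a numerical example, and Section 6 concludes. Appendix A contains the proofs, and Appendix B verifies the assumptions in specific models.

## 2 Econometric Framework

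A case has a latent type $U$ in an arbitrary standard Borel space. Trial judge $Z$ issues the ruling $T\in\{0,1\}$. Let $A=1$ if the defendant is convicted and appeals, and $A=0$ otherwise. An appeal goes to judge $W$. The variables $Z$ and $W$ are identities or characteristics of the judges, discrete or continuous. The final ruling is $D\in\{0,1\}$, and the outcome is
$$Y=Y_0+D\,(Y_1-Y_0),$$
with $Y_0$ and $Y_1$ integrable. The researcher observes $(T,A,Z)$ for all cases and $(W,D,Y)$ when $A=1$. Covariates such as the court district are held fixed.

Two assumptions are maintained throughout.

**Assumption 1.** $U$, $Z$ and $W$ are mutually independent.

**Assumption 2.** There are measurable functions $s>0$ with $\mathbb E[s(U)]<\infty$, $\tau\in[0,1]$, $m$, and bounded $\alpha,\rho,\theta$ such that
$$\mathbb P[A=1\mid U,Z,W]=s(U)\,\tau(Z,U),\tag{1}$$
$$\mathbb P[D=1\mid U,Z,W,A=1]=\alpha(Z,U)+\rho(W,U),\tag{2}$$
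$$\mathbb E[Y_0\mid U,Z,W,A=1]=m(Z,U),\tag{3}$$
$$\mathbb E[Y_1-Y_0\mid U,Z,W,D,A=1]=\theta(U).\tag{4}$$

Equation (1) says that the appeal is filed before the appellate judge is known. In the leading case, $\tau$ is the conviction probability and $s$ is the propensity to appeal. The factorization is not itself restrictive, since $s=1$ is allowed, and the assumptions below need hold for only one factorization.

Equation (2) lets the trial judge affect reversal directly, as Possebom (2021) emphasizes. It rules out an interaction between the two judges given the type. Equation (3) excludes the appellate judge from the outcome, but lets the trial judge shift it through channels such as delay. Equation (4) defines the MTE $\theta$ and says that judges and rulings are informative about mean gains only through $U$. Nothing is assumed monotone.

To state the first restriction linking the benches, choose bounded $K$-vectors $a(Z)$ and $b(W)$ with $\mathbb E[b(W)]=0$. The type-specific first stages are
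$$p(u)=\mathbb E[a(Z)\,\tau(Z,u)],\qquad q(u)=\mathbb E[b(W)\,\rho(W,u)].$$
The observable matrices are
$$C=\mathbb E[AD\,a(Z)b(W)'],\qquad N=\mathbb E[AY\,a(Z)b(W)'].$$
For independent copies $U_1,\dots,U_K$ of $U$, let
$$\Delta=\det[p(U_1),\dots,p(U_K)]\cdot\det[q(U_1),\dots,q(U_K)].$$

**Assumption 3.** $C$ is nonsingular, and either $\Delta\ge0$ almost surely or $\Delta\le0$ almost surely.

For $K=1$ and $a=1$, this is average monotonicity of the appellate instrument among appellants (Frandsen, Lefgren and Leslie, 2023). The sign restriction also holds whenever $q=Rp$ for some unknown invertible matrix $R$, because $\Delta$ is then $\det R$ times a square. That case allows any share of defiers.

The second restriction concerns entire benches. Let $d\nu=s\,d\mathbb P_U$, and write $\langle f,g\rangle=\int fg\,d\nu$. On square-integrable, mean-zero scalar functions of $Z$ and of $W$, define operators into $L^2(\nu)$ by
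$$(Pa)(u)=\mathbb E[a(Z)\tau(Z,u)],\qquad (Qb)(u)=\mathbb E[b(W)\rho(W,u)].$$
Set $L_1=PP^*$ and $L_2=QQ^*$. Then
$$\langle L_1f,f\rangle=\operatorname{Var}\langle\tau(Z,\cdot),f\rangle,\qquad \langle L_2f,f\rangle=\operatorname{Var}\langle\rho(W,\cdot),f\rangle .$$
These variances measure the strength of each bench's first stage when cases receive the signed weight $f$.

**Assumption 4.** $L_2\neq0$. There are an unknown $c\ge1$ and an unknown continuous nondecreasing $\varphi:[0,\infty)\to[0,\infty)$, vanishing exactly at zero, such that
$$c^{-1}\varphi(L_2)\le L_1\le c\,\varphi(L_2).$$

When $\varphi(t)=t$, the ratio of the two variances lies in $[1/c,c]$ for every $f$. This holds if appellate judges are promoted from the trial bench with bounded selection odds and keep their criteria, even when they defer to the trial ruling at case-specific rates (Example B.1). A nonlinear $\varphi$ can accommodate benches of different precision (Example B.4). It resembles the link conditions of Chen and Reiss (2011).

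Under Assumption 4, $L_1$ and $L_2$ have the same null space. Hence the ranges of $P$ and $Q$ have the same closure, which I call $H$. It is the space of systematic disagreements between judges. With finitely many judges, Assumption 4 says only that the two benches generate the same nonzero space.

**Assumption 5.** For some unknown measurable set $M$ of types, $H=\{f\in L^2(\nu):f=0\text{ outside }M\}$.

I call the types in $M$ *marginal*. Judges treat all other types alike, and their responses are complete on $M$. Threshold crossing with a continuous instrument satisfies this condition (Example B.2), as does a logit model with many latent attributes (Example B.3).

## 3 Identification of the MTE with Two Rulings

Define the matrix Wald ratio and the *trace estimand* by
$$B=C^{-1}N,\qquad \beta=\operatorname{tr}(B)/K .$$
The first proposition describes them before any restriction links the benches.

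**Proposition 1 (Interaction moments).** Under Assumptions 1 and 2, for every bounded mean-zero scalar $b$ and almost every $z$,
$$\mathbb E[AD\,b(W)\mid Z=z]=\langle\tau(z,\cdot),Qb\rangle,\qquad \mathbb E[AY\,b(W)\mid Z=z]=\langle\tau(z,\cdot),\theta\,Qb\rangle.\tag{5}$$
Thus $C=\int pq'\,d\nu$ and $N=\int\theta\,pq'\,d\nu$. If $C$ is nonsingular, then
$$\beta=\mathbb E[\omega(U)\theta(U)],\qquad \omega(u)=\frac{s(u)\,q(u)'C^{-1}p(u)}{K},\qquad \mathbb E[\omega(U)]=1 .$$

**Proof.** Assumption 2 gives
$$\mathbb E[AD\mid U,Z,W]=s\tau(\alpha+\rho),\qquad \mathbb E[AY\mid U,Z,W]=s\tau\{m+\theta(\alpha+\rho)\}.$$
Multiply by $b(W)$ and integrate over $W$. By Assumption 1, the terms without $\rho$ vanish, and integrating over $U$ gives (5). The remaining claims follow by integrating against $a(Z)$ and using $\operatorname{tr}(C^{-1}pq')=q'C^{-1}p$. ∎

The next result characterizes when the weights are nonnegative regardless of who appeals.

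**Theorem 1 (Convex weights without monotonicity).** Let Assumptions 1 and 2 hold.

(a) Under Assumption 3, $\omega(U)\ge0$ almost surely, and
$$\mathbb E\big[\omega(U)(\theta(U)-\beta)^2\big]\ \ge\ \operatorname{tr}(B^2)/K-\beta^2 .$$

(b) Suppose instead that $\Delta$ takes both signs with positive probability. Hold fixed $\tau$, $\rho$, $a$, $b$ and the laws of $U,Z,W$. Then there are an appeal propensity $s$ and an MTE $\theta$, both with values in $(0,1]$, for which $C$ is nonsingular and $\beta<0$.

**Proof.** Part (a) shows that $\omega$ is a marginal density of a distribution on $K$-tuples of cases. Part (b) follows $\det C$ along paths of appeal propensities. See Appendix A.1. ∎

The data therefore give the mean of the MTE in a weighted population of cases, and a lower bound on its variance there. When the first stages span the same space, each eigenvalue has a causal meaning.

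**Corollary 1 (Eigenvalues are average effects).** Let Assumptions 1 and 2 hold, let $C$ be nonsingular, and let $q=Rp$ for an unknown matrix $R$. Then the eigenvalues $\lambda_1,\dots,\lambda_K$ of $B$ are real, and each is a convex average of $\theta$. For every convex $g:\mathbb R\to\mathbb R$,
$$\frac1K\sum_k g(\lambda_k)\le\mathbb E[\omega(U)\,g(\theta(U))].$$

**Proof.** Put $S=\int pp'\,d\nu$ and $S_\theta=\int\theta\,pp'\,d\nu$. Then $C=SR'$ and $N=S_\theta R'$, so $S$ and $R$ are invertible and $B$ is similar to $S^{-1}S_\theta$. Simultaneous diagonalization gives an orthonormal basis $h_1,\dots,h_K$ of the span of the entries of $p$, with $\lambda_k=\int\theta h_k^2\,d\nu$. Also $q'C^{-1}p=p'S^{-1}p=\sum_kh_k^2$. Apply Jensen's inequality to each $\lambda_k$ and average. ∎

I now use all judges at once. Define the *MTE operator* $\Theta:H\to H$ by letting $\Theta h$ be the orthogonal projection of $\theta h$ on $H$. It is bounded and self-adjoint. In the threshold model of Example B.2, it multiplies by the usual MTE curve, and its spectrum is the essential range of that curve over the support of the thresholds.

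**Theorem 2 (The spectrum of the MTE operator).** Consider two structures that satisfy Assumptions 1, 2 and 4 and generate the same observed distribution. They may have different type spaces, constants $c$ and links $\varphi$. Their MTE operators are unitarily equivalent. In particular, the spectrum of $\Theta$ is point identified, and so are
$$\underline\lambda=\inf_{h\in H,\ \|h\|=1}\int\theta h^2\,d\nu\qquad\text{and}\qquad\overline\lambda=\sup_{h\in H,\ \|h\|=1}\int\theta h^2\,d\nu .$$

**Proof.** The key step shows that the singular functions of the observed first stage give a convergent expansion of every element of the unobserved space $H$. See Appendices A.2 and A.3. ∎

These two numbers are the extremes of a family of convex averages of the MTE. If $\underline\lambda<0<\overline\lambda$, punishment lowers recidivism for some types and raises it for others. This conclusion uses neither monotonicity nor completeness.

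The last result recovers the frequency of each effect size. By (5), the operator $\mathcal C=P^*Q$ is identified. Its kernel is bounded, so it has singular values $\sigma_1\ge\sigma_2\ge\dots>0$ and bounded orthonormal singular functions with $\mathcal Cb_j=\sigma_ja_j$ and $\mathcal C^*a_j=\sigma_jb_j$.

Let $C_K=\operatorname{diag}(\sigma_1,\dots,\sigma_K)$ and $B_K$ be the first stage and the matrix Wald ratio built from the first $K$ pairs. Define the observable vectors
$$r_K(z)=\big(\mathbb E[AD\,b_j(W)\mid Z=z]\big)_{j\le K},\qquad \ell_K=\big(\mathbb E[A\,a_j(Z)]\big)_{j\le K}.$$
If $\mathcal C$ has finite rank, a limit in $K$ means evaluation at that rank.

**Theorem 3 (The distribution of the MTE).** Let Assumptions 1, 2, 4 and 5 hold.

(a) For almost every $z$, the measure
$$F_z(\cdot)=\mathbb P[A=1,\ U\in M,\ \theta(U)\in\cdot\mid Z=z]$$
is point identified. For every integer $k\ge0$,
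$$\int t^k\,dF_z(t)=\lim_{K\to\infty}r_K(z)'\,B_K^{\,k}\,C_K^{-1}\,\ell_K .\tag{6}$$

(b) Suppose also that $\mathbb P[A=1\mid T=1,U,Z,W,Y_0,Y_1]=s_0(U)$ for an unknown function $s_0$ bounded away from zero. Then part (a) also holds with $T$ in place of $A$ in the definitions of $F_z$ and $\ell_K$.

**Proof.** The expansion behind Theorem 2 is applied to $\theta^k\mathbf 1_M$. See Appendix A.4. ∎

Normalizing $F_z$ gives the distribution of the MTE among judge $z$'s marginal appellants. Part (b) extends it to all marginal defendants whom that judge convicts, including those who never appeal. Judges can then be compared by the share of these convictions that fall on types for which punishment raises recidivism.

In Example B.3, every type is marginal. Part (b) there identifies the average effect among all convicted defendants, however narrow the range of conviction rates.

## 4 Estimation

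The trace estimand is an ordinary instrumental variable ratio in the appealed sample:
$$\beta=\frac{\mathbb E[IY\mid A=1]}{\mathbb E[ID\mid A=1]},\qquad I=b(W)'C^{-1}a(Z).$$
If $a$ and $b$ are orthonormal in that sample, two-stage least squares on the interactions uses an instrument proportional to $b(W)'C'a(Z)$. The trace estimand replaces the transposed first stage with its inverse.

To estimate $\beta$, center $b$ at its mean among appealed cases and replace $C$ and $N$ with sample averages. For fixed $a$ and $b$ and nonsingular $C$, the estimator is a smooth function of finitely many sample means. With independent and identically distributed cases and $\mathbb E[AY^2]<\infty$, the delta method gives root-$n$ asymptotic normality.

Precision deteriorates when $C$ is nearly singular. For the same reason, estimating (6) with growing $K$ is an ill-posed problem, and I do not derive its rate.

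## 5 Numerical Illustration

Consider two equally likely types and three kinds of judge, assigned with equal probability at both levels. The table gives conviction probabilities and effects.

| | Judge 1 | Judge 2 | Judge 3 | $\theta$ |
|---|---|---|---|---|
| Type 1 | 0.1 | 0.4 | 1.0 | 0.1 |
| Type 2 | 0.7 | 0.6 | 0.2 | 0.5 |
| All cases | 0.4 | 0.5 | 0.6 | 0.3 |

One third of convictions are appealed and decided afresh. All other rulings are final, and judges have no direct effects.

Take the correctly classified final ruling as the treatment. The Wald ratios between adjacent trial judges are
$$\frac{0.3\cdot0.1-0.1\cdot0.5}{0.3-0.1}=-0.1,\qquad\frac{0.6\cdot0.1-0.4\cdot0.5}{0.6-0.4}=-0.7 .$$
The appellate judges give the same two ratios. Either instrument alone suggests that punishment reduces recidivism, although it raises recidivism for both types.

Now let $a$ and $b$ be the two adjacent-judge contrasts. The first stages $(0.3,0.6)$ and $(-0.1,-0.4)$ are linearly independent, so $B$ is similar to $\operatorname{diag}(0.1,0.5)$. Its eigenvalues are the true effects, and $\beta=0.3$.

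## 6 Conclusion

Appeals misclassify the trial ruling, but they also expose one case to two randomly assigned judges. When the benches are comparable, this identifies convex averages of the MTE without monotonicity. When their responses are also rich, it identifies the distribution of the MTE among marginal appellants.

The method requires both rulings, so it does not replace Possebom's (2021) bounds when only the trial ruling is recorded. Assumptions 4 and 5 are substantive, and I have shown them to be sufficient, not necessary. Inference on $F_z$ and an application to court records remain to be done.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

*Part (a).* For bounded $f$, Andréief's identity states that
$$\det\mathbb E[s(U)f(U)\,p(U)q(U)']=\frac1{K!}\,\mathbb E\Big[\Delta\prod_{k=1}^Ks(U_k)f(U_k)\Big].\tag{A.1}$$
It follows by expanding both determinants in $\Delta$ and using independence.

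Take $f=1$. By Assumption 3,
$$\frac{\Delta\prod_ks(U_k)}{K!\,\det C}$$
is nonnegative and has mean one. It is thus the density of an exchangeable law for $(U_1,\dots,U_K)$, a biorthogonal ensemble in the sense of Borodin (1999). Write $\mathbb E^*$ for expectation under this law.

Replacing $f$ in (A.1) with $1+t\theta$ and dividing by $\det C$ gives
$$\det(I_K+tB)=\mathbb E^*\prod_k\big(1+t\theta(U_k)\big).\tag{A.2}$$
The coefficient of $t$ yields $\mathbb E[\omega(U)\theta(U)]=\operatorname{tr}(B)/K=\mathbb E^*[\theta(U_1)]$. This calculation is valid for every bounded function $\theta$. Hence $\omega$ is the density of $U_1$ under the new law, and it is nonnegative.

The coefficient of $t^2$ in (A.2) yields
$$(\operatorname{tr}B)^2-\operatorname{tr}(B^2)=K(K-1)\,\mathbb E^*[\theta(U_1)\theta(U_2)],$$
where both sides are zero if $K=1$. Therefore
$$0\le\operatorname{Var}^*\Big(\sum_k\theta(U_k)\Big)=K\,\mathbb E[\omega(U)\theta(U)^2]-\operatorname{tr}(B^2).$$
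This is the claimed variance bound.

*Part (b).* Write $C(s)=\mathbb E[s(U)p(U)q(U)']$. I first construct $s_+$ and $s_-$, with values in $(0,1]$, such that $\det C(s_+)>0>\det C(s_-)$.

Since $\mathbb P[\Delta>0]>0$, the support of $(p(U),q(U))$ contains points $(p_k,q_k)$, $k\le K$, with $\det[p_1,\dots,p_K]\det[q_1,\dots,q_K]>0$. Let $O_k$ be the set of types for which $(p(u),q(u))$ is within $\varepsilon$ of $(p_k,q_k)$, and put
$$s^\varepsilon=\varepsilon+\sum_k\frac{\mathbf 1_{O_k}}{\mathbb P[U\in O_k]} .$$
As $\varepsilon\downarrow0$, $C(s^\varepsilon)$ tends to $\sum_kp_kq_k'$, whose determinant is positive. Fix a small $\varepsilon$ and multiply $s^\varepsilon$ by a small positive constant to obtain $s_+$. The construction of $s_-$ is the same.

Suppose, for a contradiction, that $q(U)'C(s)^{-1}p(U)\ge0$ almost surely whenever $0<s\le1$ and $C(s)$ is nonsingular. Let $s_t=s_++t(1-s_+)$ for $t\in[0,1]$. Wherever $\det C(s_t)>0$,
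$$\frac{d}{dt}\det C(s_t)=\det C(s_t)\cdot\mathbb E\big[(1-s_+(U))\,q(U)'C(s_t)^{-1}p(U)\big]\ge0 .$$
The determinant starts positive and cannot decrease while it is positive, so $\det C(1)>0$. The same argument from $s_-$ gives $\det C(1)<0$, a contradiction.

Hence some admissible $s$ has nonsingular $C(s)$ and $\mathbb P[\omega(U)<0]>0$. Take $\theta=\delta+(1-\delta)\mathbf 1\{\omega<0\}$. By Proposition 1, $\beta<0$ for small $\delta>0$. ∎

### A.2 Two Lemmas

The first lemma is a form of Peetre's (1968) interpolation theorem. I include a proof for completeness.

**Lemma A.1.** Let $\psi:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $\psi(0)=0$ and $\psi(t)/t$ nonincreasing. If bounded self-adjoint operators satisfy $0\le X_1\le cX_2$ with $c\ge1$, then $\psi(X_1)\le4c\,\psi(X_2)$.

**Proof.** For all $t\ge0$ and $t_0>0$, $\psi(t)\le\psi(t_0)(1+t/t_0)$. The least concave majorant $\bar\psi$ therefore satisfies $\psi\le\bar\psi\le2\psi$. Being concave, nonnegative and zero at $0+$, it can be written as
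$$\bar\psi(t)=\kappa t+\int_{(0,\infty)}\min(t,r)\,\eta(dr),$$
where $\kappa\ge0$ is its limiting slope and $\eta=-\bar\psi''$ is a nonnegative measure. Define
$$\hat\psi(t)=\kappa t+\int_{(0,\infty)}\frac{tr}{t+r}\,\eta(dr).$$
Since $\frac12\min(t,r)\le tr/(t+r)\le\min(t,r)$, we have $\psi/2\le\hat\psi\le2\psi$.

Now $tr/(t+r)=r-r^2/(t+r)$, and inversion reverses the order of positive invertible operators. So $\hat\psi$ preserves operator order, and
$$\psi(X_1)\le2\hat\psi(X_1)\le2\hat\psi(cX_2)\le4\psi(cX_2)\le4c\,\psi(X_2).\qquad∎$$

**Lemma A.2.** Under Assumptions 1, 2 and 4, define for $h\in H$
$$\Pi_Kh=\sum_{j\le K}\sigma_j^{-1}\langle h,Pa_j\rangle\,Qb_j .$$
Then $\|\Pi_K\|\le4c$ for all $K$, and $\Pi_Kh\to h$ for every $h\in H$.

**Proof.** Let $G=Q^*Q$ and $\chi(t)=t\varphi(t)$. The identity $Q^*\varphi(QQ^*)Q=\chi(G)$ holds for polynomials $\varphi$, and hence for continuous $\varphi$. Since $\mathcal C^*\mathcal C=Q^*L_1Q$, Assumption 4 gives
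$$c^{-1}\chi(G)\le\mathcal C^*\mathcal C\le c\,\chi(G).$$

The function $\chi$ is a continuous increasing bijection of $[0,\infty)$. Its inverse $\psi$ satisfies $\psi(t)/t=1/\varphi(\psi(t))$, which is nonincreasing. Applying Lemma A.1 in both directions gives
$$(4c)^{-1}\psi(\mathcal C^*\mathcal C)\le G\le4c\,\psi(\mathcal C^*\mathcal C).$$
For square-integrable mean-zero $b$ with coefficients $x_j=\mathbb E[b(W)b_j(W)]$, this reads
$$\frac1{4c}\sum_j\psi(\sigma_j^2)\,x_j^2\le\|Qb\|^2\le4c\sum_j\psi(\sigma_j^2)\,x_j^2 .\tag{A.3}$$

Let $h=Qb$. Then $\langle h,Pa_j\rangle=\sigma_jx_j$, so $\Pi_Kh=Q\big(\sum_{j\le K}x_jb_j\big)$. By (A.3),
$$\|\Pi_Kh\|^2\le16c^2\|h\|^2,\qquad\|h-\Pi_Kh\|^2\le4c\sum_{j>K}\psi(\sigma_j^2)\,x_j^2\to0 .$$
The range of $Q$ is dense in $H$, so both conclusions extend to $H$. ∎

### A.3 Proof of Theorem 2

Mark the second structure with tildes. By (1), $A$ is independent of $W$, so the law of $W$ is observed in the appealed sample. By (5), the structures share the operator $\mathcal C$, and thus a singular system. They also share the bounded operator $\mathcal Nb=P^*(\theta\,Qb)$. Since $P^*$ vanishes on $H^\perp$, we have $\mathcal N=P^*\Theta Q$, and likewise $\mathcal N=\tilde P^*\tilde\Theta\tilde Q$.

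Define the closed subspace
$$\Gamma=\{(h,\tilde h)\in H\oplus\tilde H:\ P^*h=\tilde P^*\tilde h\}.$$

*Step 1: the pairs $(Qb,\tilde Qb)$ are dense in $\Gamma$.* They belong to $\Gamma$ because $\mathcal C$ is shared. If $(h,\tilde h)\in\Gamma$, then $\langle h,Pa_j\rangle=\langle\tilde h,\tilde Pa_j\rangle$ for all $j$. Thus $(\Pi_Kh,\tilde\Pi_K\tilde h)$ is such a pair. By Lemma A.2, applied in each structure, it converges to $(h,\tilde h)$.

*Step 2: $\Gamma$ is invariant under $\Theta\oplus\tilde\Theta$.* Because $\mathcal N$ is shared, $(\Theta Qb,\tilde\Theta\tilde Qb)\in\Gamma$ for every $b$. Step 1 and boundedness give invariance. Let $\Theta_\Gamma$ be the restriction of $\Theta\oplus\tilde\Theta$ to $\Gamma$. It is self-adjoint.

*Step 3: $\Theta_\Gamma$ is unitarily equivalent to $\Theta$.* Let $J:\Gamma\to H$ be the first coordinate map. Its range contains that of $Q$, so it is dense. It is also injective: $h=0$ implies $\tilde P^*\tilde h=0$, and the range of $\tilde P$ is dense in $\tilde H$, so $\tilde h=0$. The polar decomposition $J=V|J|$ therefore has $V$ unitary and $|J|$ with dense range.

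We have $J\Theta_\Gamma=\Theta J$ and, taking adjoints, $\Theta_\Gamma J^*=J^*\Theta$. So $J^*J$ commutes with $\Theta_\Gamma$, and so does $|J|$. It follows that $V\Theta_\Gamma|J|=\Theta V|J|$, whence $V\Theta_\Gamma=\Theta V$.

By symmetry, $\Theta_\Gamma$ is also unitarily equivalent to $\tilde\Theta$. Finally, the smallest and largest points of the spectrum of a bounded self-adjoint operator are the infimum and supremum of its quadratic form on the unit sphere. Here that form is $\langle\Theta h,h\rangle=\int\theta h^2\,d\nu$. ∎

### A.4 Proof of Theorem 3

*Part (a).* Under Assumption 5, $\Theta h=\theta h$ for $h\in H$. Also $\mathbf 1_M\in H$, since $\nu$ is finite.

Because $Pa_j$ vanishes outside $M$,
$$\langle\mathbf 1_M,Pa_j\rangle=\langle1,Pa_j\rangle=\mathbb E[A\,a_j(Z)].$$
Thus $\Pi_K\mathbf 1_M$ has coefficient vector $C_K^{-1}\ell_K$ with respect to $Qb_1,\dots,Qb_K$. By (5), the coefficient of $Qb_i$ in $\Pi_K\Theta Qb_j$ is
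$$\sigma_i^{-1}\,\mathbb E[AY\,a_i(Z)b_j(W)]=(B_K)_{ij}.$$
Again by (5), the $j$th entry of $r_K(z)$ is $\langle\tau(z,\cdot),Qb_j\rangle$. Hence, for almost every $z$ and all $K$ and $k$,
$$r_K(z)'B_K^{\,k}C_K^{-1}\ell_K=\big\langle\tau(z,\cdot),\,(\Pi_K\Theta)^k\,\Pi_K\mathbf 1_M\big\rangle .$$

By Lemma A.2, the $\Pi_K$ are uniformly bounded and converge strongly to the identity on $H$. Induction on $k$ gives $(\Pi_K\Theta)^k\Pi_K\mathbf 1_M\to\theta^k\mathbf 1_M$. The last display therefore converges to
$$\mathbb E\big[s(U)\tau(z,U)\mathbf 1_M(U)\theta(U)^k\big]=\int t^k\,dF_z(t),$$
which proves (6). Since $\theta$ is bounded, $F_z$ has compact support and is determined by its moments.

*Part (b).* The additional condition gives $\mathbb P[T=1\mid U,Z]=s(U)\tau(Z,U)/s_0(U)$. The function $h_0=\mathbf 1_M/s_0$ is bounded, so it lies in $H$. It satisfies
$$\langle h_0,Pa_j\rangle=\mathbb E[T\,a_j(Z)],\qquad\langle\tau(z,\cdot),\theta^kh_0\rangle=\mathbb E[T\,\mathbf 1_M(U)\theta(U)^k\mid Z=z].$$
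Repeat part (a) with $h_0$ in place of $\mathbf 1_M$. ∎

## Appendix B: Sufficient Conditions for Assumptions 3, 4 and 5

**Example B.1 (Promotion, deference and panels).** Trial judge $z$ convicts with probability $\tau_0(z,u)$, and a conviction is appealed with probability $s_0(u)>0$. Appellate judge $w$ votes as trial judge $\zeta(w)$ would, where $\zeta$ is unknown. Her vote is decisive with probability $\gamma(u)$, which is bounded away from zero. Otherwise the ruling follows a rule that may depend on $(z,u)$.

This includes three-judge majority panels. If two randomly drawn colleagues affirm independently with probability $v(u)$, bounded away from zero and one, then $\gamma=2v(1-v)$.

Set $s=s_0/\gamma$ and $\tau=\gamma\tau_0$. Equations (1) and (2) hold with $\rho(w,\cdot)=\tau(\zeta(w),\cdot)$. Suppose that $P\neq0$ and that the law of $\zeta(W)$ has a density in $[1/c,c]$ with respect to the law of $Z$. Since $\operatorname{Var}(X)=\min_x\mathbb E(X-x)^2$, Assumption 4 holds with $\varphi(t)=t$.

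If $H$ has finite dimension, (A.3) shows that this dimension is the rank of $\mathcal C$. Take $K$ equal to that rank and let $a$ and $b$ collect the singular functions. The entries of $p$ and of $q$ are then bases of $H$, so Assumption 3 and Corollary 1 apply.

**Example B.2 (Threshold crossing).** Let $U$ be uniform on $[0,1]$, with $\tau(z,u)=\mathbf 1\{u\le t_1(z)\}$ and $\rho(w,u)=\mathbf 1\{u\le t_2(w)\}$. Suppose that $t_1(Z)$ and $t_2(W)$ have the same interval support $M\subseteq[0,1]$, and densities whose ratio lies in $[1/c,c]$. Assumption 4 follows as in Example B.1. For uniform instruments and increasing differentiable thresholds, this bounds the ratio of $t_1'$ to $t_2'$ at a common threshold, which is the form of Possebom's (2021) restriction.

A function $f$ is orthogonal to $H$ exactly when $t\mapsto\int_0^tf(u)s(u)\,du$ is constant on $M$, that is, when $f=0$ almost everywhere on $M$. So Assumption 5 holds.

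**Example B.3 (Many latent attributes).** In Example B.1, let $U\in\mathbb R^d$ be bounded and let $\tau_0(z,u)=\Lambda(z_0+z_1'u)$, where $\Lambda$ is the logistic distribution function. Suppose that the support of $(Z_0,Z_1)$ has nonempty interior in $\mathbb R^{d+1}$. The researcher may observe any one-to-one relabeling of these coefficients, and need not know $d$ or $\Lambda$. Two judges whose indices cross violate monotonicity.

If $f$ is orthogonal to $H$, the real-analytic function
$$z\mapsto\int f(u)\gamma(u)\Lambda(z_0+z_1'u)\,d\nu(u)$$
is constant on an open set, and hence everywhere. Differentiate in $z_0$. The logistic density has a nonvanishing Fourier transform, so every one-dimensional projection of the signed measure $f\gamma\,d\nu$ is zero. Thus $f=0$, and Assumption 5 holds with every type marginal.

**Example B.4 (Different precision).** Let $U$ be a uniform angle and let $s=1$. Each judge has a uniform direction and an independent tolerance, uniform on $(0,\pi)$. She convicts if her perception of $U$ lies within that tolerance of her direction. Perception errors are wrapped normal, with variance parameter $v_1$ at trial and $v_2$ on appeal.

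By rotation invariance, $L_1$ and $L_2$ are diagonal in the Fourier basis. The eigenvalue of $L_i$ is $1/12$ at frequency zero and $e^{-v_in^2}/(2\pi^2n^2)$ at frequency $n\neq0$. Both sequences are positive and decrease strictly to zero in $|n|$. Piecewise linear interpolation gives an admissible link with $L_1=\varphi(L_2)$. Assumptions 4 and 5 therefore hold for any $v_1$ and $v_2$.

**Example B.5 (Few crossings).** Let $U$ lie in an interval, let $p$ and $q$ be continuous, and let $C$ be nonsingular. Suppose that every nontrivial linear combination of the entries of $p$ has at most $K-1$ zeros, and likewise for $q$. Neither determinant in $\Delta$ then vanishes on the connected set $u_1<\dots<u_K$. Their product is symmetric in its arguments, so Assumption 3 holds. No further relation between the benches is needed.
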